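\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{lmodern}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\CD}{C_{\mathrm{DISJ}}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}

\title{On Amortized Compression of Two-Way Protocols\\ with Logarithmic Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interactive Slepian--Wolf protocols lose bits because the listener must repeatedly tell the speaker whether to go on. We show that in the amortized setting this loss almost disappears when information flows in both directions.

Fix an input distribution and a finite protocol with information complexity $I$ in which each player reveals a positive amount of information. We prove that $n$ independent copies of it can be simulated with error $\eps$, using shared randomness, in $nI+O(\log(n/\eps))$ bits on average. The overheads that we know from the literature are polynomial in $n$. For $\eps\le 1/n$ and some protocols a logarithmic overhead is necessary.

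A second version of the theorem has nearly linear dependence on the number of rounds. It yields a protocol for set disjointness with polynomially small error and expected length $\CD n+O(n^{1/3}\log^3 n)$ on every input, where $\CD\approx0.4827$ is the optimal constant. Our results do not cover the case in which only one player reveals information.
\end{abstract}

\section{Introduction}
Let Alice hold a random variable $X$ and let Bob hold a correlated random variable $Y$. By the Slepian--Wolf theorem \cite{sw}, $n$ independent copies of $X$ can be conveyed to Bob in $nH(X|Y)+o(n)$ bits. Braverman and Rao \cite{br} extended this from one message to a whole conversation: $n$ independent runs of a protocol with information complexity $I$ can be reproduced in $nI+o(n)$ bits. Without side information, Shannon's code \cite{shannon} loses less than one bit on average, whatever $n$ is. How close can interactive compression come to that?

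In the known protocols the speaker sends hash values in portions of $h$ bits, and after each portion the listener spends one bit to say whether he needs more. A message carrying $H$ bits of information then costs about $H+H/h+h$ bits. Kozachinskiy \cite{koz} obtained $H+2\sqrt H+O(\log(1/\eps))$ in this way, improving the constant of \cite{br}, and asked whether such bounds are tight. For $n$ copies of a fixed protocol they give an overhead of order $\sqrt n$. If the listener is asked only inside the window where decoding is likely, the exponent drops to $1/4$. This choice is due to Yang and He \cite{yh}; see also Tyagi, Viswanath and Watanabe \cite{tvw}.

We call a protocol \emph{two-way} if each player learns a positive amount of information about the input of the other. We show that $n$ copies of any fixed two-way protocol can be simulated with error $\eps$ in
$$nI+O\left(\log\frac n\eps\right)$$
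bits on average (Theorem~\ref{thm:main}). For $\eps=1/n$ the order of the overhead cannot be improved in general (Proposition~\ref{prop:lower}).

For the worst-case length and constant $\eps$, Tyagi, Venkatakrishnan, Viswanath and Watanabe \cite{tvvw} proved that the optimum is $nI+\sqrt{nV}\,\Phi^{-1}(1-\eps)+o(\sqrt n)$. Here $V>0$ is the variance of the information density and $\Phi$ is the normal distribution function. For two-way protocols we replace $o(\sqrt n)$ by $O(\log n)$ in the upper bound (Corollary~\ref{cor:worst}).

The two-way condition is automatic when both players must learn a function $f(X,Y)$ that neither of them can compute alone. However, optimal protocols for a function may need arbitrarily many rounds \cite{mi,bgpw}. We therefore prove a second bound, whose overhead is $O(r\log n\log(nr/\eps))$ uniformly over all $r$-round protocols for such an $f$ (Corollary~\ref{cor:f}).

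The second bound also applies to individual inputs. Braverman, Garg, Pankratov and Weinstein \cite{bgpw} showed that, with vanishing error, deciding whether two subsets of $\{1,\dots,n\}$ are disjoint takes $\CD n\pm o(n)$ bits, and finding their intersection takes $C_\wedge n\pm o(n)$ bits. Here $\CD\approx0.4827$ and $C_\wedge\approx1.4923$. We obtain expected lengths
$$\CD n+O(n^{1/3}\log^3n)\qquad\text{and}\qquad C_\wedge n+O(n^{1/3}\log^2n)$$
on every input, with polynomially small error (Theorem~\ref{thm:disj}).

The idea is that the listener never pays for the word ``continue''. Instead he sends a piece of a message that he owes in some other copies of the protocol. Those copies need feedback too. It is carried by a still smaller group of copies, and so on. Attaching acknowledgements to reverse traffic is an old practice in networking, known as piggybacking \cite{tan}. Control information is also hidden among data in the interactive codes of \cite{hv}. Our transmissions use incremental hashing as in \cite{br,koz,yh}, and we remove private coins by the matching lemma of Li and Anantharam \cite{la}.

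Our simulations use polynomially many rounds and are not computationally efficient. They need reverse traffic, so they say nothing about the one-directional Slepian--Wolf problem or about the one-shot conjecture in \cite{koz}.

\section{Definitions}
All logarithms are binary. We write $[n]=\{1,\dots,n\}$, $z^+=\max(z,0)$ and $z^-=\max(-z,0)$.

\subsection{Information Theory}
The protocol $\pi$ to be compressed has inputs in finite sets $\mathcal X,\mathcal Y$ and consists of $r$ rounds. Alice speaks in odd rounds and Bob in even ones. In round $t$ the speaker draws a message $m_t$ from a finite set with probability $p_t(m_t\,|\,z,m_{<t})$, where $z$ is the speaker's input. The transcript is $\Pi=(m_1,\dots,m_r)$. Every finite protocol can be written in this form: we pad it with empty messages and regard public coins as a message that does not depend on the inputs.

\begin{definition}
For $(X,Y)\sim\mu$, the information complexity of $\pi$ is
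$$I=I(X:\Pi|Y)+I(Y:\Pi|X).$$
The protocol is two-way if both terms are positive.
\end{definition}

\begin{definition}
A forecast is a family of distributions $q_t(\,\cdot\,|\,z',m_{<t})$, where $z'$ is the listener's input. The cost of round $t$ in a run of $\pi$ is
$$c_t=\log\frac{p_t(m_t\,|\,z,m_{<t})}{q_t(m_t\,|\,z',m_{<t})}.$$
We put $\alpha=\sum_{t\text{ odd}}c_t$ and $\beta=\sum_{t\text{ even}}c_t$.
\end{definition}

We only consider inputs on which the costs are finite almost surely. The \emph{Bayesian forecast} for $\mu$ is the conditional distribution of $m_t$ given the listener's input and $m_{<t}$. For this forecast Bayes' rule telescopes to
\begin{equation}\label{eq:bayes}
\alpha=\log\frac{\mu(x\,|\,y,\Pi)}{\mu(x\,|\,y)},\qquad
\beta=\log\frac{\mu(y\,|\,x,\Pi)}{\mu(y\,|\,x)},
\end{equation}
where $\mu(\,\cdot\,|\,\cdot\,)$ denotes conditional probabilities for $(X,Y)\sim\mu$. In particular, $\E\alpha=I(X:\Pi|Y)$ and $\E\beta=I(Y:\Pi|X)$ under $\mu$.

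Now run $\pi$ with independent coins on $n$ pairs of inputs. For $S\subseteq[n]$ we write $c_t(S)$, $\alpha(S)$, $\beta(S)$ for the sums over the copies in $S$. For any forecast, given the inputs and the previous messages, we have $\E\,2^{-c_t(S)}\le1$. Hence $\E\,2^{-\alpha}\le1$ and $\E\,2^{-\beta}\le1$. Also $\Pr[c_t(S)<-z]\le2^{-z}$, and
\begin{equation}\label{eq:neg}
\E\,c_t(S)\ge0,\qquad \E\left(c_t(S)^-\right)^2\le 9 .
\end{equation}

\subsection{Communication Protocols}
A simulating protocol $\tau$ is a finite binary tree in which every inner vertex belongs to Alice or to Bob. The owner of the current vertex sends one bit, which selects the next vertex. Thus the bits already sent determine who speaks, and silence conveys nothing. The players have private coins and a shared random variable, which may be continuous. The length of a run is the number of bits sent by both players together.

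\begin{definition}
Fix a distribution of the inputs $(X^n,Y^n)$ and let $\Pi^n$ be the tuple of transcripts of the $n$ runs of $\pi$. A protocol $\tau$ simulates $n$ copies of $\pi$ with error $\eps$ if the joint distribution of the inputs, Alice's output and Bob's output is within statistical distance $\eps$ of that of $(X^n,Y^n,\Pi^n,\Pi^n)$.
\end{definition}

\section{Feedback carried by useful bits}\label{sec:scheme}
Both compression theorems use the same scheme with different parameters. It relies on the following form of the matching lemma of \cite{la}, which is proved in the Appendix.

\begin{lemma}\label{l:match}
Let $P,Q$ be distributions on a finite set $\mathcal M$, and let $E_m$, $m\in\mathcal M$, be independent exponential variables with mean $1$. Let $M$ minimize $E_m/P(m)$. List $\mathcal M$ in increasing order of $E_m/Q(m)$, and let $\rho$ be the position of $M$ in the list. Then $M\sim P$, and whenever $P(m)Q(m)>0$,
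$$\E[\rho\,|\,M=m]\le1+\frac{P(m)}{Q(m)}.$$
\end{lemma}

We partition the $n$ copies into \emph{blocks}, arranged in levels $0,\dots,J$. Level $0$ has one block $S_0$. Each level $j\ge1$ has two blocks, $A_j$ and $B_j$. Level $j$ has a \emph{packet length} $k_j$. For each block $S$ and round $t$ we fix a finite nonempty set $T_t(S)$ of positive integers, called \emph{checkpoints}.

Each player keeps a record of the transcript of each block. \emph{Round $t$ of a block $S$ of level $j$} goes as follows, with fresh shared randomness.
\begin{enumerate}
\item Using her own record, the speaker forms the product $P$ of the distributions $p_t$ over the copies in $S$. Using his record, the listener forms the product $Q$ of the forecasts. (A distribution that is undefined because of an earlier error is chosen arbitrarily.) As in Lemma~\ref{l:match}, the speaker finds $M$ and records it, and the listener makes his list.
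\item The speaker sends \emph{packets} $g_1(M),g_2(M),\dots$, where the $g_i$ are independent uniformly random functions with values in $\{0,1\}^{k_j}$.
\item After the $i$-th packet, if $i\in T_t(S)$, the listener is \emph{polled}. He answers ``stop'' if one of the first $2^{(i-1)k_j}$ elements of his list agrees with all $i$ packets. Otherwise he answers ``continue''.
\item The round ends when an answer is read as ``stop'', or after the last poll. The listener records the first element that he found, or an arbitrary one if he found none.
\end{enumerate}

\emph{A poll of Bob at level $j$} is answered as follows. Polls of Alice are symmetric, with $A_{j+1}$ in place of $B_{j+1}$.
\begin{enumerate}
\item If $j<J$, the players resume the block $B_{j+1}$. They run it, together with its own polls, until either it is finished or its next step is a packet from Bob.
\item If $j=J$ or $B_{j+1}$ is finished, Bob answers with one \emph{plain bit}.
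\item Otherwise let $g$ be the pending packet, and let $w$ be a fresh shared random string of length $k_{j+1}$. To say ``stop'', Bob sends $0^{k_{j+1}}$. To say ``continue'', he sends $g\oplus w$. The zero string is read by both players as ``stop'', and then $g$ remains pending. Any other string is read as ``continue'', and it delivers $g$.
\end{enumerate}

The players run $S_0$ to its end. Then they finish what is left of level $1$, then of level $2$, and so on. A poll only invokes the next level, so the recursion terminates. The order of all steps is determined by the bits sent, even when the records differ. Hence the scheme is a finite protocol tree.

Every bit sent belongs to a delivered packet, belongs to a zero string, or is a plain bit. Each round of each block gives rise to at most one zero string. We will also use the following property, together with its analogue for Alice.
\begin{itemize}
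\item[$(*)$] Until level $j$ is finished, Bob delivers packets of $B_{j+1}$ only in answer to polls of level $j$, and at most one per poll.
\end{itemize}

The \emph{ideal transcript} of a block is the one that results if the listener always records the speaker's $M$. It is a function of the inputs and the exponential variables of that block. By Lemma~\ref{l:match}, given the inputs, the ideal transcripts together are distributed exactly as $\Pi^n$. From now on all costs refer to the ideal transcripts.

Call a block $S$ of level $j$ \emph{successful} if both records equal its ideal transcript and each round $t$ ends no later than at the first checkpoint $i$ with
\begin{equation}\label{eq:check}
ik_j\ge c_t(S)^++2k_j .
\end{equation}

\begin{lemma}\label{l:block}
Condition on the inputs and on the ideal transcripts of all blocks. Let $S$ be a block of level $j$ in which every round has a checkpoint satisfying \eqref{eq:check}. Then $S$ is unsuccessful with probability at most
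$$4\cdot2^{-\min(k_j,k_{j+1})}\sum_{t=1}^r|T_t(S)|,$$
where $k_{J+1}=k_J$.
\end{lemma}

\begin{proof}
For round $t$ consider the ideal message $M$, the ideal list, and the following three events.

The first is that the position of $M$ exceeds $2^{c_t(S)^++k_j}$. The ideal transcripts depend on the exponential variables of this round only through $M$. So by Lemma~\ref{l:match} the conditional expectation of the position is at most $2\cdot2^{c_t(S)^+}$. By Markov's inequality the event has probability at most $2\cdot2^{-k_j}$.

The second is that for some $i\in T_t(S)$ an element other than $M$, among the first $2^{(i-1)k_j}$ in the list, has the same first $i$ packets as $M$. By the union bound this has probability at most $|T_t(S)|2^{-k_j}$.

The third is that some ``continue'' in this round is read as ``stop''. This requires $g=w$. The string $w$ is independent of the ideal transcripts and of everything that happened before it is used. So the probability is at most $|T_t(S)|2^{-k_{j+1}}$, whatever happens in the other blocks.

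Suppose that none of these events occurs in any round. We argue by induction on $t$. If the records are ideal before round $t$, then the players use the ideal $M$ and the ideal list. The listener can find no element other than $M$, and the round is not stopped by mistake. He finds $M$ at the latest when \eqref{eq:check} holds. Thus $S$ is successful.
\end{proof}

\section{Compression with logarithmic overhead}

\begin{thm}\label{thm:main}
Let $\pi$ be two-way under $\mu$, with information complexity $I$. For all $n\ge2$ and $\eps\in(0,1/2]$ there is a protocol that simulates $n$ copies of $\pi$ under $\mu^n$ with error $\eps$ and has expected length at most
$$nI+O\left(\log\frac n\eps\right).$$
The constant depends only on $\pi$ and $\mu$.
\end{thm}

\begin{proof}
We may assume that $n$ is large, since otherwise the players can exchange their inputs. We use the Bayesian forecast and put $I_t=\E c_t$ for one copy, so that $\sum_tI_t=I$. The cost $c_t$ of one copy is bounded. Its expectation is an average of relative entropies, so $I_t=0$ implies $c_t=0$ almost surely.

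\emph{Parameters.} Let $b_0=n$ and $b_{j+1}=\lceil b_j^{4/5}\rceil$, and let $J$ be the last index with $b_J\ge\log n$. Then
$$J=O(\log\log n),\qquad \sum_{j\le J}\log b_j=O(\log n),\qquad b_J<\log^{5/4}n .$$
Take $|A_j|=|B_j|=b_j$ for $j\ge1$, and put the remaining copies into $S_0$. Every block $S$ of level $j$ then has $b_j/2\le|S|\le b_j$. Set
$$k_j=\lceil5\log b_j\rceil,\qquad
T_t(S)=\left\{i\ge1:\ \bigl|ik_j-|S|I_t\bigr|\le b_j^{3/5}+3k_j\right\}.$$

\emph{Packets.} Call $S$ \emph{typical} if $\bigl|c_t(S)-|S|I_t\bigr|\le b_j^{3/5}$ for all $t$. By Hoeffding's inequality this fails with probability $\exp(-\Omega(b_j^{1/5}))$. In a typical block $c_t(S)\ge0$, and $\lceil c_t(S)/k_j\rceil+2$ is a checkpoint satisfying \eqref{eq:check}.

Call $S$ \emph{spoiled} if it is atypical or unsuccessful. We have $|T_t(S)|=O(b_j^{3/5})$ and $2^{-\min(k_j,k_{j+1})}\le b_j^{-4}$. So Lemma~\ref{l:block} gives
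\begin{equation}\label{eq:spoiled}
\Pr[S\text{ is spoiled}]=O(b_j^{-3}).
\end{equation}
The packets of an unspoiled block take at most $\alpha(S)+\beta(S)+3rk_j$ bits. The packets of any block take $O(b_j)$ bits, and also $|\alpha(S)+\beta(S)|=O(b_j)$. Hence the packets of $S$ take at most $|S|I+O(\log b_j)$ bits on average. The sum over all blocks is $nI+O(\log n)$.

\emph{Feedback.} The zero strings take $O(\sum_jk_j)=O(\log n)$ bits.

We claim that no plain bit is sent at a level $j<J$. This level has $O(b_j^{3/5})$ polls in total. Since $\pi$ is two-way, $I_t>0$ for some even $t$. The block $B_{j+1}$ cannot finish before Bob has delivered
$$\min T_t(B_{j+1})=\Omega\bigl(b_j^{4/5}/\log b_j\bigr)$$
of its packets. This exceeds the number of polls, so by $(*)$ the block $B_{j+1}$ does not finish before level $j$ does. The same argument with an odd $t$ applies to $A_{j+1}$. This proves the claim.

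At level $J$ there are $O(b_J^{3/5})=O(\log n)$ plain bits.

\emph{Correcting the errors.} Small blocks fail too often, so we add a final check. Note that if the two records of a block coincide, then they are ideal. Indeed, by induction on the round, each speaker used the ideal history.

In an \emph{equality test} Alice sends $\lceil\log(n/\eps)\rceil$ fresh hash bits of a record, and Bob replies whether they agree with his. The players apply one test to their entire records. If it shows a difference, they test each block separately. For every block that fails its test they exchange its inputs, using $O(b_j)$ bits, and compute its ideal transcript.

There are at most $2J+2\le n$ tests, and each misses a difference with probability at most $\eps/n$. So both outputs are ideal with probability at least $1-\eps$.

The first test takes $O(\log(n/\eps))$ bits. The others take $O(J\log(n/\eps))$ bits, and by \eqref{eq:spoiled} they are performed with probability $O(\log^{-3}n)$. The exchanges of inputs take $\sum_jO(b_j^{-2})=O(1)$ bits on average. Adding up, we obtain the bound.
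\end{proof}

The same protocol gives a bound on the worst-case length.

\begin{corollary}\label{cor:worst}
Let $\pi$ be two-way under $\mu$, and suppose that $V=\Var(\alpha+\beta)>0$ for the Bayesian forecast. For every fixed $\eps\in(0,1)$, $n$ copies of $\pi$ can be simulated under $\mu^n$ with error $\eps$ by a protocol of depth at most
$$nI+\sqrt{nV}\,\Phi^{-1}(1-\eps)+O(\log n).$$
\end{corollary}

\begin{proof}
Run the protocol of Theorem~\ref{thm:main} with error $1/n$, and let $c=\alpha([n])+\beta([n])$. If no block is spoiled, the length is at most $c+C\log n$ for a constant $C$. If $j$ is the first level with a spoiled block, the length is at most $c+C\log n+O(b_j+J\log n)$, and the last term is $O(b_j^2)$.

Put $\ell=nI+\sqrt{nV}\,\Phi^{-1}(1-\eps)+\log n$ and cut the tree at depth $\ell+C\log n$. A run is cut only in two cases. The first is $c>\ell$. By the Berry--Esseen theorem it has probability at most $\eps-\Omega(\log n/\sqrt n)$.

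The second is that, for some $j$, level $j$ has a spoiled block and $c\in[\ell-O(b_j^2),\ell]$. For $j=0$ this has probability $O(n^{-3})$. Let $j\ge1$ and fix the inputs and ideal transcripts of all blocks except $S_0$. They determine whether the blocks of level $j$ are typical. By the Berry--Esseen theorem for $S_0$, the sum $c$ falls in the interval with probability $O(b_j^2/\sqrt n)$. Lemma~\ref{l:block} holds conditionally on all ideal transcripts, so the joint probability is $O(b_j^{-3}\cdot b_j^2/\sqrt n)$.

Summing over $j$, the second case has probability $O(1/\sqrt n)$. So for large $n$ the total error is at most $\eps$.
\end{proof}

\section{Compression of protocols with many rounds}
In this section the overhead depends on $\pi$ only through $r$ and two moment bounds. The players cannot predict the cost of a round, so they poll at regular intervals.

\begin{thm}\label{thm:uniform}
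Let $\pi$ be an $r$-round protocol with a forecast. Let $n\ge2$, $\eps\in(0,1/2]$ and $0<\delta\le1\le\Lambda$. There is a protocol $\tau$ with the following property. Consider any distribution of $(X^n,Y^n)$ under which, for every $S\subseteq[n]$, each of $\alpha(S)$ and $\beta(S)$ has
\begin{itemize}
\item expectation between $\delta|S|$ and $\Lambda|S|$;
\item variance at most $\Lambda^2|S|$.
\end{itemize}
Under this distribution $\tau$ simulates $n$ copies of $\pi$ with error $\eps$, and its expected length is at most
$$\E\bigl[\alpha([n])+\beta([n])\bigr]+O\left(\frac\Lambda\delta\left(r\log\frac{nr\Lambda}{\delta\eps}+\Lambda\right)\log n\right).$$
The constant is absolute.
\end{thm}

\begin{proof}
\emph{Parameters.} Put
$$d=\lceil32\Lambda/\delta\rceil,\qquad K=\lceil nrd/\eps\rceil,\qquad k=\lceil14\log K\rceil .$$
All packets have length $k$, and all sets of checkpoints equal $\{d,2d,\dots,K^5d\}$. Let $b_j=\lfloor n/4^j\rfloor$, and let $J$ be the last index with $b_J\ge1$. Take $|A_j|=|B_j|=b_j$ for $j\ge1$, and put the remaining copies into $S_0$. Let $L_j$ be the union of the blocks of level $j$. Then $|L_j|\le16b_{j+1}$ for $j<J$, and $|L_J|\le6$. The players run the scheme of Section~\ref{sec:scheme} and output their records.

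\emph{Errors.} For odd $t$ we have $c_t(S)^+\le\alpha(S)+\sum_{u\text{ odd}}c_u(S)^-$, and similarly for even $t$. By \eqref{eq:neg}, the $L^2$ norm of $c_t(S)^+$ is at most $2\Lambda n+3r\le K$. Hence $\Pr[c_t(S)>K^5]\le K^{-8}$. If $c_t(S)\le K^5$, then the last checkpoint satisfies \eqref{eq:check}.

There are at most $nr\le K$ pairs $(S,t)$. By Lemma~\ref{l:block}, except with probability
$$K\left(K^{-8}+4K^52^{-k}\right)\le2K^{-7}\le\eps,$$
all costs $c_t(S)$ are at most $K^5$ and all blocks are successful. No run is longer than $3kK^6$, so the exceptional event contributes $O(1)$ to the expected length. We now bound the length outside this event by a nonnegative function of the costs.

\emph{Packets.} For a block $S$ let
$$\hat\alpha(S)=\sum_{t\text{ odd}}\bigl(c_t(S)^++(d+2)k\bigr),$$
and define $\hat\beta(S)$ in the same way with even $t$. Let $\hat\alpha(L_j)$ and $\hat\beta(L_j)$ be the sums over the blocks of level $j$. Alice's packets in $S$ take at most $\hat\alpha(S)$ bits, and Bob's take at most $\hat\beta(S)$. By \eqref{eq:neg},
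\begin{equation}\label{eq:hat}
\hat\alpha(S)\ge\alpha(S),\qquad \E[\hat\alpha(S)-\alpha(S)]=O(rdk),
\end{equation}
and likewise for $\beta$. The zero strings take $O(rk)$ bits per level.

\emph{Plain bits.} Let $j<J$. Bob is polled once per $d$ packets of Alice, so at level $j$ he is polled at most $\hat\alpha(L_j)/(dk)$ times. Let $N$ be the total length of his plain bits at level $j$ and his packets in $B_{j+1}$.

If he sends no plain bit at level $j$, then $N\le\hat\beta(B_{j+1})$. Otherwise $B_{j+1}$ finished before level $j$ did. Then by $(*)$ all these packets and plain bits answer different polls of level $j$, and so $N\le\hat\alpha(L_j)/d$. In both cases
$$N\le\hat\beta(B_{j+1})+W^++\frac{\hat\alpha(L_j)-\alpha(L_j)}d,
\qquad\text{where } W=\frac{\alpha(L_j)}d-\beta(B_{j+1}).$$

Write $b=b_{j+1}$. The assumptions give
$$\E W\le\frac{16\Lambda b}d-\delta b\le-\frac{\delta b}2,\qquad
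\sqrt{\Var\,W}\le\frac{4\Lambda\sqrt b}d+\Lambda\sqrt b\le2\Lambda\sqrt b .$$
Since $W^+\le(W-\E W)^2/(4|\E W|)$, we get $\E W^+\le2\Lambda^2/\delta$. Thus
$$\E N\le\E\hat\beta(B_{j+1})+O(\Lambda^2/\delta+rk),$$
where $N$ is counted outside the exceptional event. The same holds for Alice.

At level $J$ the number of plain bits is at most $(\hat\alpha(L_J)+\hat\beta(L_J))/(dk)$, which has expectation $O(r)$.

Altogether, by \eqref{eq:hat}, the expected length exceeds $\E[\alpha([n])+\beta([n])]$ by $O(rdk+\Lambda^2/\delta)$ for each of the $O(\log n)$ levels.
\end{proof}

For a function $f$ on $\mathcal X\times\mathcal Y$ and $r\ge2$, let $IC^r_\mu(f)$ be the infimum of the information complexities of $r$-round protocols after which both players know $f(X,Y)$ with probability $1$.

\begin{corollary}\label{cor:f}
Suppose that $H(f(X,Y)|X)>0$ and $H(f(X,Y)|Y)>0$. For all $n,r\ge2$ and $\eps\in(0,1/2]$, both players can learn the values of $f$ on $n$ independent pairs drawn from $\mu$, with total error probability $\eps$, using at most
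$$n\cdot IC^r_\mu(f)+O\left(r\log n\,\log\frac{nr}\eps\right)$$
bits on average. The constant depends only on $f$ and $\mu$.
\end{corollary}

\begin{proof}
Take a protocol within $1/n$ of the infimum, with its Bayesian forecast. For one copy, $\E\alpha=I(X:\Pi|Y)\ge H(f(X,Y)|Y)$. Since $p\log^2p\le2$ on $[0,1]$, formula \eqref{eq:bayes} gives $\E\alpha^2\le8|\mathcal X|$. The bounds for $\beta$ are symmetric. The copies are independent, so Theorem~\ref{thm:uniform} applies with $\delta$ and $\Lambda$ depending only on $f$ and $\mu$.
\end{proof}

\section{Set disjointness and set intersection}
We use the following discretization $\pi_s$, $s\ge4$, of the protocol of \cite{bgpw} for the AND of two bits. A player with input $0$ privately draws $U$ uniformly from $(0,1]$. A player with input $1$ sets $U=0$. Let $\theta_t=(1-t/s)^+$ for $t\ge0$. In round $t=1,\dots,s+1$ the speaker says ``zero'' if $U>\theta_t$, and passes otherwise. After the first ``zero'' all messages are empty. The AND equals $1$ if and only if nobody says ``zero''.

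Let $\mu_{\kappa,\gamma}$ give the inputs $00,01,10,11$ probabilities proportional to $\kappa,1,1,\gamma$. Put $F(z)=\log(1+\kappa z)$ and $G(z)=z\log\bigl(1+\frac1{\kappa z}\bigr)$, with $G(0)=0$. Define
\begin{gather*}
C_{00}=2G(1)-2\int_0^1G,\qquad C_{11}=2\log(1+1/\gamma),\\
C_{01}=C_{10}=\log(1+\gamma)+F(1)-\int_0^1F .
\end{gather*}
The next lemma is a pointwise form of the nearly quadratic convergence known from \cite{bgpw}. Its proof is in the Appendix.

\begin{lemma}\label{l:and}
Let $\kappa,\gamma>0$. Run $\pi_s$ on a fixed input $(x,y)$, with the Bayesian forecast for $\mu_{\kappa,\gamma}$. Then, with constants depending only on $\kappa$:
\begin{itemize}
\item $\E(\alpha+\beta)\le C_{xy}+O(\log s/s^2)$;
\item $\E\alpha^2$ and $\E\beta^2$ are $O(1+\log^2\gamma)$;
\item if $x=1$, then $\E\alpha\ge\min\left\{\frac14\bigl(F(1)-F(1/2)\bigr),\ \log(1+1/\gamma)\right\}$, and if $y=1$, then the same bound holds for $\E\beta$.
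\end{itemize}
Moreover, there are $\kappa,\gamma>0$ with $C_{00}=C_{01}=C_{11}$, and there is $\kappa>0$ with $C_{00}=C_{01}$ at $\gamma=0$.
\end{lemma}

Let $IC_\mu(\mathrm{AND})$ be the infimum of the information complexities of protocols that compute AND correctly on all four inputs. The constants of \cite{bgpw} are
$$C_\wedge=\max_\mu IC_\mu(\mathrm{AND})\approx1.4923,\qquad
\CD=\max_{\mu(1,1)=0}IC_\mu(\mathrm{AND})\approx0.4827 .$$
We use one result of that paper: if $\mu(0,1)=\mu(1,0)$, then $IC_\mu(\mathrm{AND})$ equals the information complexity of the continuous-time limit of $\pi_s$. For $\mu=\mu_{\kappa,\gamma}$ this is $\sum\mu(x,y)C_{xy}$, summed over the support. Consequently the two common values at the end of Lemma~\ref{l:and} are at most $C_\wedge$ and $\CD$, respectively.

\begin{thm}\label{thm:disj}
Fix $a\ge1$. Let Alice and Bob hold arbitrary $x,y\in\{0,1\}^n$. Using shared randomness, and with error probability at most $n^{-a}$ on every input, they can
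\begin{itemize}
\item find the bitwise AND $x\wedge y$ with expected length at most $C_\wedge n+O(n^{1/3}\log^2n)$;
\item decide whether $x\wedge y=0^n$ with expected length at most $\CD n+O(n^{1/3}\log^3n)$.
\end{itemize}
Both bounds hold for every input.
\end{thm}

\begin{proof}
We first describe a subroutine that finds $x\wedge y$ for strings of length $m\le n$, with error $n^{-a-2}$. If $m=1$, the players exchange their bits. Otherwise each player says whether his or her string has fewer than $m/20$ ones. If one of them does, that player sends the string, and the other replies with the bits in the positions of its ones. The binary entropy of $1/20$ is less than $0.29$, so this takes at most $0.34m+O(1)$ bits.

If neither string is sparse, the players permute the coordinates by a shared random permutation. Then they apply Theorem~\ref{thm:uniform} to $m$ copies of $\pi_s$ with $s=\lceil m^{1/3}\rceil+3$ and the forecast of Lemma~\ref{l:and}. Below, $\kappa$ will be a constant, and $\gamma$ will be a constant or $1/n$.

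Let us check the assumptions of that theorem. We have $\E\alpha\ge0$ on every coordinate and $\E\alpha=\Omega(1)$ on at least $m/20$ of them. The same is true for $\beta$. So $\delta$ can be taken constant. Given the permutation, different copies are independent. Their conditional means form a sample without replacement, so the covariance of $\alpha$ (or $\beta$) between two positions is nonpositive. Hence we may take $\Lambda=O(1+|\log\gamma|)$. The expected length is therefore at most
\begin{equation}\label{eq:sub}
\sum_{i=1}^mC_{x_iy_i}+O\left(\Lambda m^{1/3}\log^2n+\Lambda^2\log n\right).
\end{equation}

\emph{Intersection.} Take $\kappa,\gamma$ with $C_{00}=C_{01}=C_{11}\le C_\wedge$ and run the subroutine with $m=n$.

\emph{Disjointness.} Take the $\kappa$ for which $C_{00}=C_{01}\le\CD$ at $\gamma=0$, but use $\gamma=1/n$. Now $C_{01}\le\CD+O(1/n)$, $C_{11}=O(\log n)$ and $\Lambda=O(\log n)$. By \eqref{eq:sub}, on strings with $u$ common ones the subroutine has expected length at most
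$$\CD m+O(u\log n)+O(m^{1/3}\log^3n).$$

The players put the $n$ coordinates in a random order and cut them into consecutive groups of sizes $1,2,4,\dots$ (the last group may be shorter). They run the subroutine on one group after another, with fresh randomness, and stop when they see a common one.

Suppose that there are $v\ge1$ common ones and the first is at position $i$. Then $\E i=(n+1)/(v+1)$. The group containing position $i$ ends before position $2i$. Given $i$, each of the other common ones lies in this group with probability at most $\min\{1,i/(n-i)\}\le2i/n$. So the group contains $O(1)$ common ones on average.

Thus the groups up to the first intersecting one (all groups, if $v=0$) take at most $\CD n+O(n^{1/3}\log^3n)$ bits on average. Later groups are reached only after an error, and they contribute $O(1)$. The total error probability is at most $n^{-a}$.
\end{proof}

\section{A Lower Bound for the Average-Case Communication}
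We show that the term $\log n$ in Theorem~\ref{thm:main} is needed. The source of the loss is the use of private coins, as in the lower bounds of Braverman and Garg \cite{bg} and of Sriramu and Wagner \cite{srw} for a single message. We include a short proof for interactive simulations.

Let $X$ and $Y$ be independent uniform bits. In the protocol $\pi$, Alice sends $X$ flipped with probability $1/4$, and Bob replies with $Y$. This protocol is two-way, and $I=2-h(1/4)$, where $h$ is the binary entropy.

\begin{proposition}\label{prop:lower}
Every protocol that simulates $n$ copies of this $\pi$ with error $\eps\le1/n$ has expected length at least $nI+\frac12\log n-O(1)$.
\end{proposition}

\begin{proof}
Let $R$ consist of all shared and private randomness, and let $L$ be the leaf reached. Given $R$ and $L$, the inputs are uniformly distributed on a rectangle $\mathcal A\times\mathcal B$. The expected length is at least
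$$H(L|R)=2n-\E\log|\mathcal A|-\E\log|\mathcal B|.$$
Alice learns $Y^n$ with error at most $1/n$. By Fano's inequality,
$$\E\log|\mathcal B|=H(Y^n|R,L,X^n)\le2 .$$

Let $Z$ be Bob's version of Alice's $n$ messages, and let $D$ be the Hamming distance between $X^n$ and $Z$. Let $v(d)$ be the size of a Hamming ball of radius $d$. Given $R,L,Y^n$, the string $Z$ is fixed and $X^n$ is uniform on $\mathcal A$. If $X^n$ is the $i$-th closest element of $\mathcal A$ to $Z$, then $v(D)\ge i$. Since $N!\ge(N/e)^N$, we obtain
$$\E\log|\mathcal A|\le\E\log v(D)+\log e .$$

The law of $D$ is within $1/n$ of the binomial law with parameters $n$ and $1/4$. As $0\le\log v\le n$, replacing $D$ by a binomial variable changes the expectation by at most $1$. A binomial $D$ lies in $[n/8,3n/8]$ except with exponentially small probability. In this range, by Stirling's formula,
$$\log v(d)\le\log\binom nd+O(1)\le nh(d/n)-\tfrac12\log n+O(1).$$
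By concavity of $h$ we get $\E\log|\mathcal A|\le nh(1/4)-\frac12\log n+O(1)$, and the statement follows.
\end{proof}

\appendix
\section{The proof of Lemma~\ref{l:match}}
The probability that $M=m$ and $E_m/P(m)\in[z,z+dz]$ is
$$P(m)e^{-zP(m)}\,dz\prod_{m'\ne m}e^{-zP(m')}=P(m)e^{-z}\,dz .$$
So $M\sim P$, and the minimum $z$ is an exponential variable independent of $M$.

Given $m$ and $z$, each $E_{m'}$ with $m'\ne m$ equals $zP(m')$ plus an exponential variable. The element $m'$ precedes $m$ in the list only if $E_{m'}\le zP(m)Q(m')/Q(m)$. This has probability at most $zP(m)Q(m')/Q(m)$. It remains to sum over $m'$ and to use $\E z=1$.

\section{The proof of Lemma~\ref{l:and}}
Write $\mu=\mu_{\kappa,\gamma}$ and put $\theta_{-1}=1$. By \eqref{eq:bayes},
$$\alpha+\beta=\log\frac1{\mu(x|y)\,\mu(y|x)}-\Delta,\qquad
\Delta=\log\frac1{\mu(x|y,\Pi)\,\mu(y|x,\Pi)} .$$
The first term equals $2G(1)$ on input $00$. It equals $\log(1+\gamma)+F(1)$ on inputs $01$ and $10$, and $C_{11}$ on input $11$. On input $11$ we have $\Delta=0$.

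Suppose that ``zero'' is said in round $t$. Then the speaker's $U$ lies in $(\theta_t,\theta_{t-2}]$, and the listener learns her input. A listener with input $0$ would have passed so far with probability $\theta_{t-1}$. So for the speaker the odds that the other input is $0$ are $\kappa\theta_{t-1}:1$. Therefore
$$\E\Delta=\sum_t(\theta_{t-2}-\theta_t)F(\theta_{t-1})$$
on input $01$ with the sum over odd $t$, and on input $10$ with the sum over even $t$. On input $00$,
$$\E\Delta=\sum_{t=1}^{s+1}(\theta_{t-2}-\theta_t)G(\theta_{t-1}).$$

For each parity of $t$ the intervals $(\theta_t,\theta_{t-2}]$ partition $(0,1]$. The functions $F$ and $G$ are increasing and concave. The point $\theta_{t-1}$ is the right end of its interval for $t=1$, and the midpoint for $2\le t\le s$. So each of these terms is at least the integral over its interval. The remaining interval is $(0,1/s]$, and the integrals over it are $O(\log s/s^2)$. This proves the first statement.

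For the second, $\alpha\le\log(1/\mu(x|y))=O(1+|\log\gamma|)$, while $\Pr[\alpha<-z]\le2^{-z}$. The same holds for $\beta$.

For the third, on input $11$ we have $\alpha=\log(1+1/\gamma)$. On input $10$ we have $\alpha=F(1)-F(\theta_{t-1})\ge0$, where $t$ is the round in which Bob says ``zero''. With probability $1/4$ his $U$ is at most $1/4$, and then $\theta_{t-1}\le1/4+1/s\le1/2$. The argument for $\beta$ is the same.

Finally, integration by parts gives
$$\frac{C_{00}}{\log e}=\ln\Bigl(1+\frac1\kappa\Bigr)-\int_0^1\frac{z\,dz}{1+\kappa z},\qquad
\frac{C_{01}}{\log e}=\ln(1+\gamma)+1-\frac{\ln(1+\kappa)}\kappa .$$
The quantity $C_{00}$ is positive because $G$ is increasing. It tends to $\infty$ as $\kappa\to0$ and to $0$ as $\kappa\to\infty$. At $\gamma=0$ the corresponding limits of $C_{01}$ are $0$ and $\log e$. By continuity the two are equal for some $\kappa$.

If instead we define $\gamma$ by $C_{11}=C_{00}$, then $\gamma\to0$ as $\kappa\to0$ and $\gamma\to\infty$ as $\kappa\to\infty$. The limits of $C_{01}$ are then $0$ and $\infty$, and again $C_{01}=C_{00}$ for some $\kappa$.

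\section{Cases in which the overhead may be polynomial}
We end with two questions that we have not been able to answer.

The first concerns the case left out of Corollary~\ref{cor:f}, where one player alone can compute $f$. Its basic instance is the transmission of $X^n$ to Bob, who holds a noisy copy of it. Here every bit sent by Bob is a loss, and there is nothing to carry his feedback. We conjecture that, for the binary symmetric channel with crossover probability in $(0,1/2)$ and error $1/n$, the overhead is at least $n^c$ for some $c>0$.

The second concerns Theorem~\ref{thm:disj}. The exponent $1/3$ balances a loss of about $n/r^2$, caused by using only $r$ rounds of the protocol for AND, against a loss of about $r$ in the simulation. We do not know whether it is optimal.

\end{document}
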